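\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An elementary proof of the RIP-based error bound for $\Sigma\Delta$ quantized compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Feng and Krahmer on reconstruction from $\Sigma\Delta$ quantized compressed sensing measurements. The known proof imports the sharp recovery theorem of Cai and Zhang and a spectral estimate for powers of the difference matrix. We replace the first by a threshold inequality and the second by one trigonometric test vector. The full range $\delta_{2s}<1/\sqrt2$ is retained, and all constants are explicit.
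\end{abstract}

\section{Introduction}

\subsection{Compressed sensing}

A vector $x\in\mathbb R^N$ is $s$-sparse if at most $s$ of its entries are nonzero. Compressed sensing seeks to determine such a vector from far fewer than $N$ linear measurements, typically by $\ell_1$ minimization \cite{CRT}. The usual hypothesis on the measurements is the restricted isometry property (RIP), which asks that the following quantity be small.

\begin{definition}
The restricted isometry constant $\delta_k$ of a real matrix $A$ is the least $\delta\ge0$ such that
\[
\bigl|\|Az\|_2^2-\|z\|_2^2\bigr|\le\delta\|z\|_2^2
\qquad\text{for every $k$-sparse $z$.}
\]
\end{definition}

Cai and Zhang \cite{CZ} proved that $\ell_1$ minimization recovers all $s$-sparse vectors, robustly under noise, when $\delta_{2s}<1/\sqrt2$. Examples of Davies and Gribonval \cite{DG} rule out any larger threshold.

\subsection{Quantization}

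In practice the measurements are replaced by elements of a discrete alphabet, here $\Delta\mathbb Z$ with $\Delta>0$. An $r$th order $\Sigma\Delta$ scheme chooses these elements so that the error is the $r$th difference of a bounded sequence. Blum et al.\ \cite{BLPY} introduced Sobolev duals to exploit this structure in frame expansions.

G\"unt\"urk et al.\ \cite{GLPSY} carried the method over to compressed sensing. Their decoder finds the support by $\ell_1$ minimization and then applies the Sobolev dual of the corresponding columns. They proved polynomial error decay for Gaussian matrices, and Krahmer, Saab and Y{\i}lmaz \cite{KSY} did so for subgaussian ones. Feng and Krahmer \cite{FK} then isolated a deterministic RIP condition behind both results. Saab, Wang and Y{\i}lmaz \cite{SWY} later analyzed a different, one-stage decoder, using the same spectral estimate for the difference matrix.

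\subsection{Contributions}

We reprove the main theorem of \cite{FK}. Let $D$ be the $m\times m$ matrix with $1$ on the diagonal, $-1$ on the first subdiagonal and $0$ elsewhere. For an integer $r\ge1$, fix a singular value decomposition
\[
D^{-r}=U\diag(\sigma_1,\dots,\sigma_m)V^*,\qquad \sigma_1\ge\dots\ge\sigma_m>0.
\]
Let $P_\ell:\mathbb R^m\to\mathbb R^\ell$ be the restriction to the first $\ell$ coordinates. The quantizer and the decoder are specified in Section~\ref{sec:sd}.

\begin{theorem}[{\cite[Theorem 1]{FK}}, with explicit constants]\label{thm:main}
Let $\Phi\in\mathbb R^{m\times N}$ and $1\le\ell\le m$. Assume that each of the matrices
\[
\tfrac1{\sqrt m}\Phi\qquad\text{and}\qquad\tfrac1{\sqrt\ell}P_\ell V^*\Phi
\]
satisfies $\delta_{2s}<1/\sqrt2$. Write $\delta$ for the constant of the first, and put $K=4/(1-\sqrt2\,\delta)$.

Let $x$ be $s$-sparse with $|x_j|\ge K2^{r-1/2}\Delta$ for all $j\in\supp x$, and let $q$ be the $r$th order $\Sigma\Delta$ quantization of $\Phi x$ with step size $\Delta$. Then the set $T$ found by $\ell_1$ minimization contains $\supp x$, and the Sobolev dual reconstruction $\hat x$ on $T$ satisfies
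\[
\|x-\hat x\|_2\le(\pi r)^r\,\Delta\Bigl(\frac m\ell\Bigr)^{-r+\frac12}.
\]
\end{theorem}

\begin{remark}
The factor $1/\sqrt m$ is omitted from the statement in \cite{FK}, but appears in the support recovery result on which it rests. That statement also speaks of finding $T$ from $\Phi x$, whereas the decoder sees only $q$. We treat recovery from $q$, and Remark~\ref{rem:exact} covers the easier case of exact data. Finally, $K$ is an unspecified positive constant in \cite[Theorem 1]{FK} and is called absolute in \cite[Proposition 1]{FK}. The bound of \cite{CZ} used there depends on $\delta$, as ours does, and Section~\ref{sec:K} shows that some such dependence is necessary.
\end{remark}

The argument in \cite{FK} is brief because it quotes its two substantial ingredients, robust recovery for $\delta_{2s}<1/\sqrt2$ and a lower bound on $\sigma_\ell$. Our contribution is a direct proof of what is needed from each. The first proof uses no decomposition into sparse vectors. The second uses neither the spectrum of $D$ nor a perturbation theorem. The idea that links them to the error bound, projecting onto the leading $\ell$ singular vectors, is that of Feng and Krahmer. Nothing beyond basic linear algebra is assumed in the proof.

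\subsection{Organization}

Section~\ref{sec:background} sets up the problem, states the two ingredients and discusses their earlier proofs. Section~\ref{sec:proof} proves both of them and the theorem. Section~\ref{sec:K}, which the proof does not use, concerns the constant $K$. Section~\ref{sec:conclusion} closes the paper.

\section{Background and previous results}\label{sec:background}

\subsection{Notation}

For an index set $S$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. We also regard it as an element of $\mathbb R^S$. The matrix $\Phi_S$ consists of the columns of $\Phi$ indexed by $S$. ``Largest entries'' always refers to absolute values, with ties broken arbitrarily. We write $\|B\|$ for the operator norm. If $B$ is injective, its pseudoinverse $B^\dagger=(B^*B)^{-1}B^*$ is a left inverse of norm $1/\sigma_{\min}(B)$.

A principal submatrix of $I-A^*A$ of size at most $2s$ is symmetric, and its quadratic form is bounded in modulus by $\delta_{2s}$ on unit vectors. Its norm is therefore at most $\delta_{2s}$, that is,
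\begin{equation}\label{eq:rip}
\bigl\|\bigl((I-A^*A)z\bigr)_\Lambda\bigr\|_2\le\delta_{2s}\|z\|_2
\qquad\text{if }\supp z\subseteq\Lambda,\ |\Lambda|\le2s.
\end{equation}

\subsection{$\Sigma\Delta$ quantization}\label{sec:sd}

Let $y=\Phi x$. The greedy $r$th order scheme starts from $u_t=0$ for $t\le0$. For $t=1,\dots,m$ it picks $q_t\in\Delta\mathbb Z$ to minimize $|u_t|$ in
\[
\sum_{j=0}^r(-1)^j\binom rj u_{t-j}=y_t-q_t .
\]
Thus $|u_t|\le\Delta/2$. Since $\|D\|\le2$, we have
\begin{equation}\label{eq:sd}
\Phi x-q=D^ru,\qquad \|u\|_2\le\tfrac12\Delta\sqrt m,\qquad
\|\Phi x-q\|_2\le\epsilon:=2^{r-1}\Delta\sqrt m .
\end{equation}

\subsubsection{Finding the support}

The decoder first computes any solution $x'$ of
\begin{equation}\label{eq:l1}
\min\|z\|_1\quad\text{subject to}\quad\|\Phi z-q\|_2\le\epsilon,
\end{equation}
and lets $T$ index the $s$ largest entries of $x'$. To analyze this step, an entrywise bound on $h=x'-x$ suffices.

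\begin{proposition}\label{prop:l1}
Let $A$ have restricted isometry constant $\delta=\delta_{2s}<1/\sqrt2$. If $x$ is $s$-sparse and $\|x+h\|_1\le\|x\|_1$, then
\[
\|h\|_\infty\le\frac{\sqrt{1+\delta}}{1-\sqrt2\,\delta}\,\|Ah\|_2 .
\]
\end{proposition}

This is an $\ell_\infty$ version of \cite[Theorem 2.1]{CZ}. The proof there first shows by induction that the tail of $h$ is a convex combination of suitable sparse vectors, a fact also found by Xu and Xu \cite{XX}. It then applies the RIP to two families of vectors, linked by a quadratic identity with tuned parameters. The decomposition remains in use for sharp thresholds; see, for example, \cite{Zhang}.

We start instead from the familiar pairing of $Ah$ with the image of the $s$ largest entries of $h$. Combined with the convex decomposition, this pairing was used in \cite{XX} and by Baker \cite{Baker}, who reached $\delta_{2s}<2/3$ in the more general setting of tight frames. Combined with a block decomposition, it gives $\delta_{2s}<4/\sqrt{41}$ in \cite{AS} and \cite[Chapter 6]{FR}, where the diagonal and off-diagonal terms are already estimated jointly. Our observation is that the pairing is linear in the tail of $h$, so only one linear functional has to be bounded. The standard threshold inequality \eqref{eq:threshold}, a dual form of the convex decomposition, does this in one line. A single use of \eqref{eq:rip} then gives the sharp constant.

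\subsubsection{Reconstruction with the Sobolev dual}

The decoder next sets $\hat x_T=L_{sob,r}\,q$ and $\hat x=0$ off $T$. Here the Sobolev dual $L_{sob,r}$ minimizes $\|LD^r\|$ among all left inverses $L$ of $\Phi_T$ \cite{BLPY,GLPSY}. Our proof applies to every minimizer. The customary choice is $E^\dagger D^{-r}$ with $E=D^{-r}\Phi_T$. It is a minimizer because $E^\dagger=(LD^r)EE^\dagger$ for each left inverse $L$, and $EE^\dagger$ is an orthogonal projection.

The accuracy of this step comes from the following bound.

\begin{proposition}\label{prop:sv}
For all $r\ge1$ and $1\le\ell\le m$,
\[
\frac1{\sigma_\ell}\le\Bigl(\frac{\pi(\ell+r-1)}{m+r}\Bigr)^r\le\Bigl(\frac{\pi r\ell}{m}\Bigr)^r .
\]
\end{proposition}

Up to the constant, this is the lower bound on $\sigma_\ell$ proved in the appendix of \cite{GLPSY}. That proof starts from the exact spectrum for $r=1$, shows that $(D^*)^rD^r-(D^*D)^r$ has bounded rank, applies Weyl's inequalities and treats the extreme indices separately. It is made quantitative in \cite[Proposition 2.2]{KSY}, with $3\pi r$ in place of $\pi r$. Our proof draws on the classical comparison of banded Toeplitz matrices with circulant ones \cite{Gray} and on the dimension count behind the Courant--Fischer principle. Here these reduce to the choice of one vector.

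\section{Elementary error analysis}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:l1}]
Let $S$ index the $s$ largest entries of $h$, and put
\[
a=h_S,\qquad \alpha=\|a\|_2/\sqrt s,\qquad g=(I-A^*A)a .
\]
With $\Omega=\supp x$ we have $\|x\|_1\ge\|x+h\|_1\ge\|x\|_1+\|h\|_1-2\|h_\Omega\|_1$, so $\|h\|_1\le2\|h_\Omega\|_1\le2\|a\|_1$. Hence
\[
\sum_{j\notin S}|h_j|\le\|a\|_1\le s\alpha,\qquad\text{and}\qquad |h_j|\le\alpha\ \text{ for }j\notin S
\]
by the choice of $S$.

Let $R$ index the $s$ largest entries of $g$ outside $S$, and let $\tau=\min_{j\in R}|g_j|$. (If $N<2s$, take $R=S^c$ and $\tau=0$.) Since $|g_j|\ge\tau$ on $R$ and $|g_j|\le\tau$ outside $S\cup R$,
\begin{equation}\label{eq:threshold}
\sum_{j\notin S}|g_j||h_j|\le\tau s\alpha+\sum_{j\in R}(|g_j|-\tau)\alpha
=\alpha\|g_R\|_1\le\|a\|_2\|g_R\|_2 .
\end{equation}
Adding the terms with $j\in S$ and applying \eqref{eq:rip} with $\Lambda=S\cup R$, we get
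\[
\langle g,h\rangle\le\|a\|_2\bigl(\|g_S\|_2+\|g_R\|_2\bigr)
\le\sqrt2\,\|a\|_2\|g_{S\cup R}\|_2\le\sqrt2\,\delta\|a\|_2^2 .
\]
But $\langle g,h\rangle=\|a\|_2^2-\langle Aa,Ah\rangle$. Therefore
\[
(1-\sqrt2\,\delta)\|a\|_2^2\le\langle Aa,Ah\rangle\le\sqrt{1+\delta}\,\|a\|_2\|Ah\|_2,
\]
and the claim follows from $\|h\|_\infty\le\|a\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sv}]
Put $n=\ell+r-1$ and $M=m+r$. For $c\in\mathbb C^{n+1}$ let
\[
f(t)=\sum_{k=0}^nc_ke^{i\theta_kt},\qquad\theta_k=\frac{\pi(2k-n)}M,\qquad v=(f(1),\dots,f(m)).
\]
Choose $c\ne0$ so that $f(1-r)=\dots=f(0)=0$ and $v$ is orthogonal to the first $\ell-1$ columns of $U$. This is possible because these are $n$ homogeneous linear conditions on $n+1$ unknowns.

As $n<M$, the exponentials $e^{i\theta_kt}$ are orthogonal on the $M$ integers $1-r,\dots,m$. Thus $\|v\|_2^2=M\|c\|_2^2>0$. The $r$ zeros of $f$ also give, for $1\le t\le m$,
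\[
(D^rv)_t=\sum_{j=0}^r(-1)^j\binom rj f(t-j)=\sum_{k=0}^nc_k(1-e^{-i\theta_k})^re^{i\theta_kt}.
\]
Sum the squared modulus of the last expression over all $M$ integers. Since $|1-e^{-i\theta_k}|\le|\theta_k|\le\pi n/M$, this yields $\|D^rv\|_2\le(\pi n/M)^r\|v\|_2$.

On the other hand, $D^r=V\diag(1/\sigma_j)U^*$ and $U^*v$ is supported on the indices $j\ge\ell$, so $\|D^rv\|_2\ge\|v\|_2/\sigma_\ell$. This proves the first inequality. The second holds because $n\le r\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sd}, $x$ is feasible for \eqref{eq:l1}. Hence $\|x'\|_1\le\|x\|_1$ and $\|\Phi(x'-x)\|_2\le2\epsilon$. Proposition~\ref{prop:l1} with $A=\Phi/\sqrt m$ gives
\[
\|x'-x\|_\infty<\frac{\sqrt2\cdot2^r\Delta}{1-\sqrt2\,\delta}=\tfrac12K2^{r-1/2}\Delta .
\]
So $|x'_j|$ lies above this value on $\supp x$ and below it elsewhere. It follows that $\supp x\subseteq T$.

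Let $W=P_\ell V^*$. By the second RIP assumption, $\|W\Phi_Tz\|_2\ge\frac12\sqrt\ell\,\|z\|_2$ for all $z\in\mathbb R^T$, because $1-1/\sqrt2>1/4$. Thus $L=(W\Phi_T)^\dagger W$ is a left inverse of $\Phi_T$. Moreover, $WD^r=P_\ell\diag(1/\sigma_j)U^*$ has norm $1/\sigma_\ell$. By the minimality of the Sobolev dual,
\[
\|L_{sob,r}D^r\|\le\|LD^r\|\le\frac{2}{\sqrt\ell\,\sigma_\ell}.
\]
Finally $x_T=L_{sob,r}\Phi x$, so \eqref{eq:sd} and Proposition~\ref{prop:sv} give
\[
\|x-\hat x\|_2=\|L_{sob,r}D^ru\|_2\le\frac{\Delta}{\sigma_\ell}\sqrt{\frac m\ell}
\le(\pi r)^r\Delta\Bigl(\frac m\ell\Bigr)^{-r+\frac12}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:exact}
If $x'$ is computed from the exact constraint $\Phi z=\Phi x$, then Proposition~\ref{prop:l1} gives $x'=x$ as soon as some multiple of $\Phi$ has $\delta_{2s}<1/\sqrt2$. In that case the theorem needs no lower bound on the entries of $x$.
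\end{remark}

\section{The constant in the size condition}\label{sec:K}

For the decoder \eqref{eq:l1}, no single $K$ serves all $\delta<1/\sqrt2$. We show this by perturbing the type of matrix used in \cite{DG}, a multiple of an isometry on the orthogonal complement of one vector.

\begin{proposition}
Fix $r$, $\Delta$, a rule for breaking ties among the entries of $x'$, and any $b>0$. There are $s$, $\ell=m=N$, a matrix $\Phi$ satisfying both RIP assumptions of Theorem~\ref{thm:main}, and a vector $x$ with exactly $s$ nonzero entries, all at least $b$, such that $T\cap\supp x=\emptyset$. In particular, $\|x-\hat x\|_2\ge b$.
\end{proposition}

\begin{proof}
By Dirichlet's approximation theorem, there are integers $s$ and arbitrarily large $N$ for which $p=1-s/N$ satisfies $|p-1/\sqrt2|\le N^{-2}$. We take $N$ large, so in particular $2s<N$. Let $\Omega$ be any set of $s$ indices, let $\mathbf 1$ be the all-ones vector, and put $w=\mathbf 1_\Omega-\frac sN\mathbf 1$. Then $w\perp\mathbf 1$ and $\|w\|_2^2=sp$. Every $2s$-sparse unit vector $z$ satisfies
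\[
\frac{\langle w,z\rangle^2}{\|w\|_2^2}\le\rho:=\frac{p^2+(1-p)^2}{p}
=2\sqrt2-2+\frac2p\Bigl(p-\frac1{\sqrt2}\Bigr)^2 .
\]
The last term is $O(N^{-4})$, so $\mu:=1-(1-N^{-3})\rho$ lies in $(3-2\sqrt2,1)$ for large $N$.

Let $Q$ be orthogonal with first row $\mathbf 1^*/\sqrt N$ and last row $w^*/\|w\|_2$. Set
\[
\gamma=\sqrt{2/(1+\mu)}\in[1,\sqrt2],\qquad
\Phi=\gamma\sqrt N\,\diag(1,\dots,1,N^{-3/2})\,Q .
\]
For $z$ as above, $\|\Phi z\|_2^2/N\in[\gamma^2\mu,\gamma^2]$. Thus $\Phi/\sqrt N$ has $\delta_{2s}\le\frac{1-\mu}{1+\mu}<1/\sqrt2$. As $\ell=m$ and $V$ is orthogonal, the second RIP assumption holds too.

Choose $\beta\in[b,b+\Delta]$ with $\gamma\beta s\in\Delta\mathbb Z$, independently of $\Omega$, and let $x=\beta\mathbf 1_\Omega$. Then
\[
\Phi x=\bigl(\gamma\beta s,\,0,\dots,0,\,\gamma\beta\|w\|_2/N\bigr).
\]
For large $N$ the last entry is less than $\Delta/2$, so $q=(\gamma\beta s,0,\dots,0)$. Also $\epsilon=2^{r-1}\Delta\sqrt N<\gamma\beta s$. Every $z$ feasible for \eqref{eq:l1} obeys
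\[
\gamma\|z\|_1\ge\gamma\sum_jz_j=(\Phi z)_1\ge\gamma\beta s-\epsilon .
\]
Equality forces $\Phi z=(\gamma\beta s-\epsilon,0,\dots,0)$. The only solution of this equation is a positive constant vector, which does attain equality. Hence $x'=N^{-1}(\beta s-\epsilon/\gamma)\mathbf 1$. Neither $x'$ nor $T$ depends on $\Omega$, so we may choose $\Omega$ disjoint from $T$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The theorem of Feng and Krahmer follows from two elementary choices: a set of at most $2s$ coordinates for the support, and one trigonometric sum for the error decay. Its hypotheses and decay rate are unchanged, so the applications to Gaussian and subgaussian matrices in \cite{FK} go through as before, with $\delta$ fixed below $1/\sqrt2$.

\end{document}
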